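# Stable fault detection and isolation for linear structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fault detection and isolation (FDI) by stable observers for all members of a continuous-time linear structured system with a zero/nonzero/arbitrary pattern. For patterns whose members are observable and have nonzero fault directions, we prove that no member has a nonzero fixed observer pole if and only if a color change rule disconnects the faults from one another. If the state pattern has no zero diagonal entries, these conditions are exactly what stability adds to the FDI problem. For arbitrary patterns with as many outputs as faults, we obtain a complete characterization of stable FDI by graph conditions that can be checked in polynomial time. When they hold, one Laurent polynomial in the parameters gives a stabilizing observer gain for every member. By duality, this also characterizes strong structural noninteracting control with stability for square systems. The same conditions remain exact for undirected networks with symmetric weights and arbitrary diagonal. Finally, if zero diagonal entries are allowed, the problem is ∀ℝ-hard already for two faults and three outputs.

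## I. Introduction

In the geometric approach to fault detection and isolation (FDI), an observer is designed so that different faults drive its innovation into independent subspaces [1]–[3]. In practice the observer must also be stable, since otherwise an error in the initial estimate can produce a persistent false alarm. The two requirements can conflict, because isolation may fix some of the observer poles. For a known system these fixed poles are well understood [2], [3], as are their counterparts in the dual problem of noninteracting control [4]–[6].

Often one knows only which entries of the system matrices are zero, nonzero or arbitrary. The resulting family is called a linear structured system [7]. Color change rules decide whether all of its members are controllable [7], [8] or input-state observable [9].

Earlier work on FDI and decoupling for such families follows two lines. One asks for solvability at generic parameter values, which is governed by disjoint paths and matchings [10]–[13]. The other asks for solvability at all parameter values. It was initiated for systems on graphs in [14] and developed for general patterns by Jia, Trentelman and Camlibel [15]. They give one necessary condition and a different sufficient condition, and they do not require stability. They pose three open problems: to find necessary and sufficient conditions, to determine when stable observers exist, and to allow dependencies between entries.

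The present paper treats the second problem, with conditions that are both necessary and sufficient, and includes the dependencies caused by symmetry. The closest available test [9, Theorem 4] decides whether all members are free of invariant zeros. This demands too much, because a zero belonging to a single fault is harmless even when it is unstable. What must be decided is whether, for every member, the zeros and their multiplicities are accounted for by the individual faults. To our knowledge no such criterion was known. Our contributions are as follows.

1. For patterns whose members are observable and have nonzero fault directions, we characterize the absence of nonzero fixed poles by a coloring followed by a connectivity test (Theorem 8). If the state pattern has no zero diagonal entries, this determines exactly when a solvable FDI problem is solvable with stability, for any number of outputs (Theorem 9).
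2. For arbitrary patterns with as many outputs as faults, we characterize stable FDI completely, in polynomial time, and give one gain formula for the whole family (Theorem 10). The dual result settles strong structural noninteracting control with stability for square systems (Corollary 11).
3. For undirected networks with arbitrary diagonal, we show that these conditions remain exact when the weights must be symmetric (Theorem 12).
4. With one additional output and zero diagonal entries, we show that the problem is ∀ℝ-hard, even when FDI without stability is known to be solvable (Theorem 13).

Section II collects background and states the problem. Section III treats a single system. Sections IV–VII prove the four results in turn, and Section VIII concludes.

## II. Preliminaries and problem statement

We write $M_i$ for the $i$th column of a matrix $M$, and $M[I,J]$ for its submatrix with rows $I$ and columns $J$. A matrix or nonzero polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts. A rational matrix is *stable* if its poles do.

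### A. Invariant zeros

For a polynomial matrix $M$ with $c$ columns, let $\Delta(M)$ be the monic greatest common divisor of its $c\times c$ minors, or $0$ if there is no nonzero such minor. The columns of $M(\lambda)$ are dependent exactly when $\Delta(M)(\lambda)=0$. Unimodular transformations preserve $\Delta$, and $\Delta$ is multiplicative over the possibly rectangular blocks of a block diagonal matrix. By Cramer's rule and Bézout's identity, there is a polynomial matrix $\Lambda$ with $\Lambda M=\Delta(M)I$.

Consider the system $(A,L,C)$ given by
$$\dot x=Ax+Lf,\qquad y=Cx,$$
with state $x\in\mathbb R^n$, fault $f\in\mathbb R^q$ and output $y\in\mathbb R^p$. For a matrix $K$ with $n$ rows, put
$$P_K(s)=\begin{bmatrix}sI-A&-K\\ C&0\end{bmatrix},\qquad z_K=\Delta(P_K),\qquad T(s)=C(sI-A)^{-1}.$$
We abbreviate $z=z_L$, $z_i=z_{L_i}$ and $Z=\operatorname{diag}(z_1,\dots,z_q)$.

### B. The FDI problem with a stable observer

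The observer $\dot{\hat x}=(A+GC)\hat x-Gy$ has innovation $C\hat x-y$. Let $\mathcal V_i$ be the smallest $(A+GC)$-invariant subspace containing $L_i$. The gain $G$ *solves the FDI problem* if the subspaces $C\mathcal V_1,\dots,C\mathcal V_q$ are nonzero and their sum is direct. It *solves the stable FDI problem* if, in addition, $A+GC$ is Hurwitz.

The *index* $d_i$ is the least positive integer such that $R_i:=CA^{d_i-1}L_i\ne0$, if there is one.

**Proposition 1** ([15, Theorem 2]). *The FDI problem for $(A,L,C)$ is solvable if and only if all indices exist and $R=[R_1\ \cdots\ R_q]$ has full column rank.*

In particular, solvability requires $p\ge q$. We call the system *square* if $p=q$. We call it *admissible* if $(C,A)$ is observable and every $L_i$ is nonzero. For an admissible system $TL_i\neq0$, so $d_i$ exists and $z_i\ne0$.

### C. Linear structured systems and problem formulation

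A pattern matrix $\mathcal N$ has entries in $\{0,*,?\}$. Its class $\mathcal P(\mathcal N)$ consists of the real matrices that vanish at the entries $0$ and are nonzero at the entries $*$. Entries $*$ and $?$ are called *free*. The *members* of a structured system $(\mathcal A,\mathcal L,\mathcal C)$ are the triples in $\mathcal P(\mathcal A)\times\mathcal P(\mathcal L)\times\mathcal P(\mathcal C)$. A matrix or member is *generic* if its free entries are algebraically independent over $\mathbb Q$.

We regard a pattern as a bipartite graph, in which a row and a column are adjacent if their common entry is free. A *matching* of a set $D$ of columns is an injective map $\mu$ that assigns an adjacent row to each column in $D$. A minor of a generic matrix is nonzero exactly when its columns can be matched to its rows.

The *color change rule* of [7] takes the following form. Start with all columns white. Whenever a row has exactly one white neighbor and the corresponding entry is $*$, that row colors the neighbor black. The final coloring does not depend on the order of the steps.

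Let $\bar{\mathcal A}$ be obtained from $\mathcal A$ by replacing each diagonal $0$ by $*$ and every other diagonal entry by $?$. A structured system is *admissible* if all its members are. By [7, Theorems 7 and 11], this holds if and only if every column of $\mathcal L$ contains a $*$ and the rule colors all columns of both
$$\begin{bmatrix}\mathcal A\\ \mathcal C\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\bar{\mathcal A}\\ \mathcal C\end{bmatrix}.$$

As in [15], a problem is *solvable for* $(\mathcal A,\mathcal L,\mathcal C)$ if it is solvable for each member. The gain may depend on the member.

**Problem 1.** Characterize the structured systems for which the stable FDI problem is solvable.

## III. Solvability of the stable FDI problem for $(A,L,C)$

This section is classical in substance. It is the theory of detection generators and mutual detectability [1]–[3], dual to that of fixed decoupling poles [5], [6]. We prove the forms needed later.

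**Lemma 2.** *Let $(A,L,C)$ be admissible. There are a real $n\times q$ matrix $H$ with $z_{H_i}=1$ for all $i$, and a polynomial matrix $\Theta$, such that*
$$P_L=P_H\begin{bmatrix}I&\Theta\\0&Z\end{bmatrix},\qquad TL=THZ.\tag{1}$$
*With $\nu_i=d_i+\deg z_i$, we have*
$$CA^jH_i=0\quad(0\le j<\nu_i-1),\qquad CA^{\nu_i-1}H_i=R_i.\tag{2}$$
*Moreover, $H_i,AH_i,\dots,A^{\nu_i-1}H_i$ is a basis of*
$$\mathcal U_i=\{v\in\mathbb R^n: Tv\text{ is a scalar rational multiple of }TL_i\}.$$

*Proof.* Suppose $z_i(\lambda)=0$. By observability, a nonzero vector in $\ker P_{L_i}(\lambda)$ has nonzero last entry. Hence $L_i=(A-\lambda I)v$ for some complex $v$ with $Cv=0$, and
$$\begin{bmatrix}-L_i\\0\end{bmatrix}=\begin{bmatrix}sI-A\\C\end{bmatrix}v+(s-\lambda)\begin{bmatrix}-v\\0\end{bmatrix}.$$
Replacing $L_i$ by $v$ therefore divides $z_i$ by $s-\lambda$. Repeating this for every column until no zeros remain gives the first identity in (1). It says that $L=HZ-(sI-A)\Theta$ and $C\Theta=0$, which gives the second identity. Thus $TH$ has real coefficients. Since $v\mapsto Tv$ is injective on constant vectors, $H$ is real. Expanding $TL_i=z_iTH_i$ at infinity gives (2).

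By (2), $TA^jH_i=s^jTH_i$ for $j<\nu_i$. The stated vectors are therefore independent and lie in $\mathcal U_i$. Conversely, let $Tv=\rho\,TH_i$ with $\rho$ rational. Then
$$P_{H_i}\begin{bmatrix}(sI-A)^{-1}(H_i\rho-v)\\ \rho\end{bmatrix}=\begin{bmatrix}-v\\0\end{bmatrix}.$$
As $P_{H_i}$ has a polynomial left inverse, $\rho$ is a polynomial. Its degree is less than $\nu_i$ because $Tv$ is strictly proper. Hence $v=\rho(A)H_i$. ∎

By (1), the quotient
$$\varphi:=\frac{z}{z_1z_2\cdots z_q}=z_H$$
is a polynomial. We call its roots the *fixed poles*. If $\varphi=0$, every complex number is a fixed pole.

Fixed poles also limit filters of higher order. Call a proper stable $q\times p$ rational matrix $Q$ a *residual generator* if $QT$ is stable and $QTL$ is diagonal and nonsingular. By (1), the $i$th diagonal entry of $QTL$ is $z_i$ times a stable function, so it inherits the unstable roots of $z_i$. We call $Q$ *lossless* if there are no further unstable zeros, that is, if $QTH$ is nonsingular at every point of the closed right half-plane.

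**Proposition 3.** *Let $(A,L,C)$ be admissible.*

1. *If $G$ solves the FDI problem, every fixed pole is an eigenvalue of $A+GC$.*
2. *If the FDI problem is solvable and $\alpha>0$, it has a solution $G$ for which every eigenvalue of $A+GC$ is $-\alpha$ or a fixed pole.*
3. *A lossless residual generator exists if and only if $\varphi$ is Hurwitz.*

*Proof.* 1) Put $T_G=C(sI-A-GC)^{-1}=(I-TG)^{-1}T$. The space $C\mathcal V_i$ is spanned by the values of $T_GL_i=z_iT_GH_i$ at real points, and so also by those of $T_GH_i$.

Suppose that a fixed pole $\lambda$ is not an eigenvalue of $A+GC$. Take $(x,f)\ne0$ in $\ker P_H(\lambda)$. Then $f\neq0$ and $\sum_i f_iT_G(\lambda)H_i=Cx=0$. The summands lie in the complexifications of independent subspaces, so $T_G(\lambda)H_i=0$ for some $i$. Consequently $((\lambda I-A-GC)^{-1}H_i,1)\in\ker P_{H_i}(\lambda)$, contradicting $z_{H_i}=1$.

2) By Proposition 1, we can choose $G_0$ with
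$$G_0R=-\begin{bmatrix}(A+\alpha I)^{\nu_1}H_1&\cdots&(A+\alpha I)^{\nu_q}H_q\end{bmatrix}.\tag{3}$$
Put $A_0=A+G_0C$. By (2) and (3), $A_0^jH_i=A^jH_i$ for $j<\nu_i$, and $(A_0+\alpha I)^{\nu_i}H_i=0$. Thus $\mathcal U_i$ is $A_0$-invariant, with $-\alpha$ as its only eigenvalue. Also $L_i\in\mathcal U_i$ and $C\mathcal U_i=\operatorname{im}R_i$.

Let $\mathcal U=\sum_i\mathcal U_i$, and choose a matrix $\Pi$ with kernel $\operatorname{im}R$. For $G=G_0+G_1\Pi$, the map $A+GC$ agrees with $A_0$ on $\mathcal U$. Hence $C\mathcal V_i\subseteq\operatorname{im}R_i$, with equality by observability, and $G$ solves the FDI problem. Through $G_1$ we move to $-\alpha$ all observable eigenvalues of the pair induced by $(\Pi C,A_0)$ on $\mathbb R^n/\mathcal U$.

Let $\lambda$ be an unobservable eigenvalue of this pair. After complexification, there is $x\notin\mathcal U$ with $(A_0-\lambda I)x\in\mathcal U$ and $Cx\in C\mathcal U$. Subtracting an element of $\mathcal U$, we may assume $Cx=0$, so that $(A-\lambda I)x\in\mathcal U$. Now
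$$\mathcal U=\operatorname{im}H+(A-\lambda I)\mathcal U',\qquad \mathcal U'=\operatorname{span}\{A^jH_i:j<\nu_i-1\}\subseteq\mathcal U\cap\ker C.$$
Subtracting an element of $\mathcal U'$, we obtain $x\ne0$ with $Cx=0$ and $(A-\lambda I)x\in\operatorname{im}H$. Hence $\varphi(\lambda)=0$.

3) We have $[-QT\ \ Q]P_H=[0\ \ QTH]$. If $Q$ is lossless and $\operatorname{Re}\lambda\ge0$, then every $(x,f)\in\ker P_H(\lambda)$ has $f=0$, and so $x=0$ by observability. Thus $\varphi$ is Hurwitz.

Conversely, take a polynomial matrix $\Lambda$ with $\Lambda P_H=\varphi I$, and write its last $q$ rows as $[\Lambda'\ \ \Lambda'']$. Then $\Lambda''T=-\Lambda'$ and $\Lambda''TH=\varphi I$. If $\varphi$ is Hurwitz, $Q=\Lambda''/(s+1)^k$ is a lossless residual generator for large $k$. ∎

For square systems, solvability and the absence of fixed poles combine into a single equality.

**Lemma 4.** *Let $(A,L,C)$ be square and admissible, with $\varphi\ne0$. Then $\sum_i\nu_i\le n$. Equality holds if and only if $R$ is nonsingular and $\varphi=1$.*

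*Proof.* By (2), the expansion at infinity of the nonzero polynomial $\det P_H$ is
$$\det P_H=\det(sI-A)\det(TH)=(\det R)\,s^{\,n-\sum_i\nu_i}+\text{lower powers of }s.$$
Since $\varphi$ is its monic multiple, both claims follow. ∎

## IV. A graph-theoretic condition for the absence of fixed poles

We first note that a structured system cannot have only stable fixed poles. This parallels the equivalence of stabilizability and controllability in [7, Theorem 16].

**Lemma 5.** *The stable FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$ is solvable if and only if every member is admissible, has a solvable FDI problem, and satisfies $\varphi=1$.*

*Proof.* Sufficiency is part 2 of Proposition 3. For necessity, every member must be detectable and have nonzero columns $L_i$. Replacing $A$ by $-A$ preserves the class and negates the unobservable eigenvalues, so there are none. The same replacement negates the fixed poles. By part 1 of Proposition 3, there are none of these either. ∎

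The central condition of this paper concerns the pattern
$$\mathcal M=\begin{bmatrix}\bar{\mathcal A}&\mathcal L\\ \mathcal C&0\end{bmatrix}.$$
Its columns are the *states* $x_1,\dots,x_n$ and the *faults* $f_1,\dots,f_q$. Row $j\le n$ is always adjacent to $x_j$.

**Definition 6.** Apply the color change rule to $\mathcal M$ until it stops, and delete the black columns. The remaining bipartite graph is the *white graph*. The structured system is *separated* if no path in the white graph joins two different faults.

To show that separation is necessary, we must turn a path between two faults into a zero that involves a fault but is not a zero of that fault alone. The next lemma supplies the combinatorial part. Its exchange argument is related to the alternating path arguments used in sparse matrix factorization [16].

For a matching $\mu$ of $D$, write $u\to v$ if $v\in D$ and the column $u$ is adjacent to the row $\mu(v)$. A column is *$\mu$-reachable* from $a$ if it equals $a$ or is the end of a chain of such arrows starting at $a$.

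**Lemma 7.** *Let $(\mathcal A,\mathcal L,\mathcal C)$ be admissible and not separated. Then there are distinct white faults $a$ and $f_i$, a set $D$ of white columns, and a matching $\mu$ of $D$ with the following properties, where $S$ is the set of columns $\mu$-reachable from $a$.*

1. *$D$ contains $f_i$ and all white states, but not $a$.*
2. *$f_i\in S$.*
3. *If a row outside $\mu(D)$ has a neighbor in $S$, all its white neighbors lie in $S$.*

*Proof.* Let $W$ be the set of white states. A nonempty set $J$ of states is adjacent to its own $|J|$ rows. If it had no other neighbor, its coordinate subspace would be $A$-invariant and contained in $\ker C$, contradicting observability. Thus $J$ has at least $|J|+1$ neighbors. By Hall's theorem,
$$\text{for every row } r, \text{ the set } W \text{ has a matching that avoids } r.\tag{4}$$

Choose a shortest path in the white graph between two different faults, say
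$$a=v_0,\ r_1,\ v_1,\ \dots,\ r_k,\ v_k=f_i.$$
Then $v_1,\dots,v_{k-1}\in W$. We prove by induction on $\ell$ that $v_\ell$ is reachable from $a$ under some matching of $W$, or of $W\cup\{f_i\}$ when $\ell=k$. For $\ell=0$, any matching of $W$ works.

Suppose that $b=v_{\ell-1}$ is reachable under a matching $\mu$ of $W$, and that $c_0=v_\ell$ is not. By (4), there is a matching $\mu'$ of $W\cup\{c_0\}$ with $\mu'(c_0)=r_\ell$. As long as $\mu'(c_t)\in\mu(W)$, define $c_{t+1}$ by
$$\mu(c_{t+1})=\mu'(c_t).$$
Under $\mu$ we have $b\to c_1\to c_2\to\cdots$, so the sequence never returns to $c_0$. Both matchings are injective, so the sequence has no repetitions. It ends at some $c_m$, $m\ge0$, with $\mu'(c_m)\notin\mu(W)$.

Let $\mu''$ agree with $\mu'$ on $c_0,\dots,c_m$ and with $\mu$ elsewhere. This is a matching of $W\cup\{c_0\}$, under which
$$c_m\to c_{m-1}\to\cdots\to c_0\qquad\text{and}\qquad b\to c_0.$$
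Consider a $\mu$-chain from $a$ to $b$. If it contains no $c_t$, it is also a $\mu''$-chain and extends to $c_0$. Otherwise, let $c_t$ be the first such column on it. Then $t\ge1$ and $c_t\neq a$. The predecessor of $c_t$ on the chain is $\mu''$-reachable and adjacent to $\mu(c_t)=\mu''(c_{t-1})$. Hence $c_{t-1}$, and therefore $c_0$, is $\mu''$-reachable. This completes the induction.

We now have a pair $(D,\mu)$ with properties 1 and 2. Among all such pairs, choose one with $|S|$ largest. Suppose that a row $r\notin\mu(D)$ has a neighbor in $S$ and a white neighbor $c\notin S$. Assign $r$ to $c$, adding $c$ to $D$ if necessary. No arrow ending in $S$ is lost, and $c$ becomes reachable. This contradicts maximality and proves property 3. ∎

We can now state the main result of this section.

**Theorem 8.** *Let $(\mathcal A,\mathcal L,\mathcal C)$ be admissible.*

1. *If it is separated, then $\varphi$ is a power of $s$ for every member. If, in addition, $\mathcal A$ has no diagonal entry $0$, then $\varphi=1$ for every member.*
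2. *If it is not separated, some member has a fixed pole at $1$.*

*Proof.* 1) Work over the ring $\mathbb R[s]$ if $\mathcal A$ has no diagonal entry $0$, and over $\mathbb R[s,s^{-1}]$ otherwise. Write $\doteq$ for equality up to a unit of this ring. The entries of $P_L$ at the $*$ positions of $\mathcal M$ are units.

Order the black columns by the time at which they were colored. Together with the rows that colored them, they form a triangular block with units on the diagonal. These rows vanish on all white columns. Up to permutations and zero rows, invertible row operations therefore bring $P_L$ to the form
$$\operatorname{diag}(I,N^{(1)},\dots,N^{(k)}),$$
where the possibly rectangular blocks $N^{(\ell)}$ belong to the components of the white graph that contain a column. For any set of columns of $P_L$, the corresponding $\Delta$ factors over these blocks, up to a unit.

By observability, the state columns of $P_L$ have $\Delta=1$. Thus the state columns of each block have $\Delta\doteq1$. By separation, each block contains at most one fault. It follows that $z_i\doteq\Delta(N^{(\ell)})$ if $f_i$ belongs to block $\ell$, and $z_i\doteq1$ if $f_i$ is black. Blocks without a fault contribute only units to $z$. Hence $z\doteq z_1\cdots z_q$. The monic polynomial $\varphi$ is therefore a unit of the ring, as claimed.

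2) Take $a,f_i,D,\mu,S$ from Lemma 7, and start with a generic $M\in\mathcal P(\mathcal M)$. The matrix $M[\mu(D),D]$ is nonsingular. Let $\xi$ span the kernel of $M[\mu(D),D\cup\{a\}]$, and extend it by zero to the other columns.

The support of $\xi$ is exactly $S$. Indeed, for $v\in S$, shifting $\mu$ along a chain without repetitions from $a$ to $v$ matches $(D\cup\{a\})\setminus\{v\}$ to $\mu(D)$. Thus $\xi_v\ne0$ by Cramer's rule. On the other hand, the rows $\mu(D\setminus S)$ have no neighbor in $S$, and $M[\mu(D\setminus S),D\setminus S]$ is nonsingular. Thus $\xi$ vanishes on $D\setminus S$.

The only rows that may fail to annihilate $\xi$ are those outside $\mu(D)$ with a neighbor in $S$. All white neighbors of such a row lie in $S$. Since the coloring has stopped, the row has either at least two neighbors in $S$, or a single one with entry $?$. In both cases we can change its entries in the columns $S$, within the pattern, so that it annihilates $\xi$. After doing so for every such row, $M\xi=0$.

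The black columns and the columns $D$ are together linearly independent. In any dependence, the rows that performed the coloring force the black coefficients to vanish. The unchanged nonsingular block $M[\mu(D),D]$ then forces the others to vanish. In particular, $x_1,\dots,x_n,f_i$ are independent columns of $M$.

Finally, scale each row $j\le n$ by a nonzero number so that $M_{jj}=1$ if $\mathcal A_{jj}=0$, and $M_{jj}\ne1$ otherwise. Then $M=P_L(1)$ for a member $(A,L,C)$ with $z_i(1)\ne0$. By (1), the vector
$$\begin{bmatrix}I&\Theta(1)\\0&Z(1)\end{bmatrix}\xi$$
lies in $\ker P_H(1)$. Its entry $z_i(1)\xi_{f_i}$ is nonzero, so $\varphi(1)=0$. ∎

**Theorem 9.** *If the stable FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$ is solvable, the structured system is admissible and separated. If $\mathcal A$ has no diagonal entry $0$, the following hold for all $p$ and $q$.*

1. *The stable FDI problem is solvable if and only if the FDI problem is solvable and the structured system is admissible and separated.*
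2. *An admissible structured system has a lossless residual generator for every member if and only if it is separated.*

*Proof.* Combine Theorem 8 with Lemma 5 and part 3 of Proposition 3. ∎

**Example 1.** The system in [15, Example 3] has five states, three outputs and two faults. Its FDI problem is solvable, and its state pattern has no zero diagonal entry. The rule colors $x_4,x_5,x_3,x_2,x_1,f_1,f_2$ in this order. The system is admissible and separated, so every member has a stable isolating observer.

## V. A necessary and sufficient condition for square structured systems

Part 1 of Theorem 9 still refers to the FDI problem without stability, where the indices may jump at special parameter values. For square systems we now remove this hypothesis, as well as the restriction on the diagonal. The reason is that the numbers $\nu_i$ can only increase at special parameter values, while separation keeps their sum at most $n$.

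The *system graph* has nodes $f_i$, $x_j$ and $y_k$. It has an edge $f_i\to x_j$, $x_\ell\to x_j$ or $x_j\to y_k$ whenever $\mathcal L_{ji}$, $\mathcal A_{j\ell}$ or $\mathcal C_{kj}$, respectively, is free. Let $\eta_i$ be the least number of state nodes on a path from $f_i$ to an output.

In the bipartite graph of $\mathcal M$, give cost $1$ to the edge between row $j$ and $x_j$ whenever $\mathcal A_{jj}=0$. All other edges have cost $0$. Let $w$ be the least cost of a matching of all columns, and $w_i$ the least cost of a matching of $\{x_1,\dots,x_n,f_i\}$. For admissible separated systems these matchings exist, since $z\ne0$ by Theorem 8.

**Theorem 10.** *Let $p=q$. The stable FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$ is solvable if and only if*

- *(a) the structured system is admissible;*
- *(b) it is separated;*
- *(c) the system graph has $q$ node-disjoint paths from the faults to the outputs, where the path from $f_i$ contains $\eta_i$ state nodes;*
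- *(d) $w=w_1+\cdots+w_q$.*

*These conditions can be checked in polynomial time. If they hold, there is a matrix $G$ whose entries are polynomials in $\alpha$, the free entries, and the reciprocals of the $*$ entries, with the following property. For every member and every $\alpha>0$, the gain $G$ solves the FDI problem and all eigenvalues of $A+GC$ equal $-\alpha$.*

Condition (d) can be omitted if $\mathcal A$ has no diagonal entry $0$. Condition (c) is the classical condition for generic decouplability [10], [11], and computing generic zero orders by weighted matchings is also standard; see [13]. The new point is that (a) and (b) carry this generic information to every member.

*Proof.* Conditions (a) and (b) are necessary by Theorem 9, so assume both. Then $\varphi$ is a power of $s$ for every member.

*Step 1: a generic member.* Expand a maximal minor of $P_L$ or $P_{L_i}$ into monomials in $s$ and the free entries. No cancellation occurs. Indeed, the free entries in a monomial determine their positions, and each remaining column must contribute its diagonal $s$. For a generic member, $z$ and $z_i$ therefore vanish at the origin to orders $w$ and $w_i$. Thus $\varphi=1$ if and only if (d) holds.

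A generic member also has $d_i=\eta_i$. The identity $\det P_L=\det(sI-A)\det(TL)$ shows that $\det R$ is the coefficient of $s^{n-\sum_i\eta_i}$ in $\det P_L$. A matching of all columns of $\mathcal M$ corresponds to $q$ disjoint paths from faults to outputs, together with cycles and diagonal entries covering the other states. If the paths contain $k$ states in total, the resulting monomials have degree at most $n-k$ in $s$. This degree is attained by taking the diagonal $s$ at every other state. Hence $\det R\ne0$ if and only if (c) holds.

By Lemma 5 and Proposition 1, conditions (c) and (d) are necessary. If they hold, Lemma 4 shows that the values $\bar\nu_i$ of $\nu_i$ at a generic member satisfy $\sum_i\bar\nu_i=n$.

*Step 2: all members.* Assume (a)–(d). A vector $v$ lies in $\mathcal U_i$ exactly when all $2\times2$ minors of
$$C\operatorname{adj}(sI-A)\begin{bmatrix}v&L_i\end{bmatrix}$$
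vanish identically in $s$. Thus $\mathcal U_i$ is the kernel of a matrix whose entries are integer polynomials in the free entries. Such a matrix has its largest rank at a generic member. By Lemma 2, every member satisfies $\nu_i\ge\bar\nu_i$.

Every member also has $\varphi\ne0$, so Lemma 4 gives
$$n\ \ge\ \sum_i\nu_i\ \ge\ \sum_i\bar\nu_i\ =\ n.$$
Consequently $\nu_i=\bar\nu_i$, the matrix $R$ is nonsingular, and $\varphi=1$. Lemma 5 proves sufficiency.

*Step 3: the gain.* Since $R$ is nonsingular, $\Pi=0$ in the proof of Proposition 3. Hence
$$G=-\big[(A+\alpha I)^{\bar\nu_i}H_i\big]_{i=1}^q\,\Big(\big[CA^{\bar\nu_i-1}H_i\big]_{i=1}^q\Big)^{-1}\tag{5}$$
solves the FDI problem and places all eigenvalues at $-\alpha$.

Now allow complex values of the free entries, with the $*$ entries nonzero. The two colorings in (a) still imply the Hautus rank condition for observability. The proofs of Lemma 2 (with complex $H$), Lemma 4, part 1 of Theorem 8 and Step 2 apply over $\mathbb C$. Thus (5) is defined for all these values.

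The vector $H_i$ spans the line
$$\{v\in\mathcal U_i:CA^jv=0\text{ for }0\le j<\bar\nu_i-1\}.$$
This line is the kernel of a matrix that depends polynomially on the parameters and has constant rank $n-1$. By Cramer's rule, it is spanned by a polynomial vector on a Zariski neighborhood of each parameter value. Formula (5) is unchanged when the $H_i$ are rescaled.

The coefficient of each power of $\alpha$ in an entry of $G$ is therefore a rational function that is regular wherever the $*$ entries are nonzero. Its reduced denominator has no zero on this set. By the Nullstellensatz, that denominator is a monomial in the $*$ entries.

*Step 4: complexity.* Conditions (a) and (b) require three colorings and a connectivity test. Condition (c) asks whether the least total number of states on $q$ disjoint paths equals $\sum_i\eta_i$, which is a minimum-cost flow problem. Condition (d) requires $q+1$ minimum-cost matchings. ∎

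Transposition gives the strong structural version of the decoupling problem of Falb and Wolovich [4], with internal stability.

**Corollary 11.** *Consider a structured plant $\dot x=Ax+Bu$, $y=Cx$, with patterns $(\mathcal A,\mathcal B,\mathcal C)$ and equally many inputs and outputs. The following are equivalent.*

1. *Every member admits a feedback $u=Fx+Jv$ such that $A+BF$ is Hurwitz and $C(sI-A-BF)^{-1}BJ$ is diagonal and nonsingular.*
2. *The structured system $(\mathcal A^\top,\mathcal C^\top,\mathcal B^\top)$ satisfies (a)–(d).*

*Proof.* If $p=q$, independent nonzero subspaces $C\mathcal V_1,\dots,C\mathcal V_q$ must be lines. Thus $G$ solves the FDI problem exactly when $J^\top T_GL$ is diagonal and nonsingular for some constant $J$. Transpose this statement and apply Theorem 10. ∎

**Example 2.** Let
$$\mathcal A=\begin{bmatrix}?&*&?&*\\?&?&?&*\\?&0&?&*\\?&0&?&?\end{bmatrix},\qquad \mathcal L=\begin{bmatrix}?&0\\ *&0\\0&0\\0&*\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}*&0&0&0\\0&0&*&0\end{bmatrix}.$$
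This system is admissible. In $\mathcal M$ the rule colors $x_1,x_3,x_4,f_2$, so it is separated. The paths $f_1\to x_1\to y_1$ and $f_2\to x_4\to x_3\to y_2$ verify (c). The stable FDI problem is therefore solvable.

Neither earlier test detects this. The sufficient condition of [15, Theorem 6] asks that the pattern $\mathcal R$ with columns $\mathcal C\mathcal A^{\eta_i-1}\mathcal L_i$ have full column rank, whereas here its first column is $[\,?\ \ 0\,]^\top$. The test of [9] fails because some members have zeros, including unstable ones. Note also that $d_1$ jumps from $1$ to $2$ when $L_{11}=0$, while the gain (5) remains regular.

Now change $\mathcal A_{42}$ to $*$. The matrix $R$ is still triangular and nonsingular for every member, so the FDI problem remains solvable. However, $f_2$ stays white and is joined to $f_1$ through $x_2$. The stable FDI problem is no longer solvable.

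## VI. Undirected networks

In an undirected network the weights satisfy $A_{jk}=A_{kj}$. Call a member *symmetric* if $A=A^\top$. We show that, for networks with arbitrary diagonal, the counterexamples above can be chosen symmetric.

**Theorem 12.** *Let $\mathcal A$ be a symmetric pattern with all diagonal entries $?$. The stable FDI problem is solvable for all symmetric members if and only if the FDI problem is solvable for all symmetric members and the structured system is admissible and separated. If $p=q$, this is equivalent to conditions (a)–(c) of Theorem 10.*

*Proof.* Sufficiency follows from Theorem 8, Proposition 3 and Theorem 10. For necessity, the proof of Lemma 5 shows that all symmetric members are admissible and have $\varphi=1$. We check that the two ingredients in the proof of part 2 of Theorem 8 remain available when the upper left block of $M$ must be symmetric.

First, let $M$ be generic subject to this symmetry. A matching of the columns of a minor to its rows is a union of disjoint directed paths and cycles, including loops. The paths start at the nodes that index a column but not a row of the minor. The associated monomial therefore determines the matching up to reversal of cycles. Reversing a cycle preserves the sign of the term. Hence a minor is still nonzero whenever it has a matching.

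Second, suppose that $\xi$ has white support $S$. Consider a row that has a neighbor in $S$ and all of whose white neighbors lie in $S$. We make it annihilate $\xi$ as follows.

- For an output row, proceed as before.
- For the row of a white state $x_j$, we have $x_j\in S$. Change only the diagonal entry.
- For the row of a black state $x_j$, proceed as before and copy the changed state entries into column $x_j$.

The copied entries lie in a black column. They affect neither $M\xi$ nor any submatrix on the white columns. Thus the changes preserve the pattern and the symmetry, and do not interfere with each other.

Suppose that the rule leaves a nonempty set $S$ of columns of $[\mathcal A^\top\ \ \mathcal C^\top]^\top$ white. Apply these changes to that pattern, with $\xi$ the indicator vector of $S$. They produce a symmetric member with $A\xi=0$ and $C\xi=0$, a contradiction. Since $\bar{\mathcal A}=\mathcal A$ and each column of $\mathcal L$ must contain a $*$, the structured system is admissible. If it were not separated, the proof of Theorem 8 would now produce a symmetric member with $\varphi(1)=0$.

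Finally, let $p=q$ and set all free entries equal to $1$. This symmetric member has $d_i=\eta_i$ and $\det R\ne0$. The coefficient of $s^{n-\sum_i\eta_i}$ in $\det P_L$ is therefore nonzero. As in Step 1 of the proof of Theorem 10, this implies (c). ∎

## VII. The effect of one additional output

Theorem 9 restricts the diagonal, and Theorem 10 restricts the number of outputs. We now show that dropping both restrictions makes the stability requirement itself intractable. The class ∀ℝ consists of the problems reducible in polynomial time to the truth of universal first-order sentences over the reals. It contains coNP.

**Theorem 13.** *Deciding solvability of the stable FDI problem for structured systems is ∀ℝ-hard. This holds even for admissible separated systems with $q=2$ and $p=3$ that pass the sufficient test for FDI in [15, Theorem 6].*

*Proof.* Deciding whether a rank-three matroid, given by its bases, is representable over $\mathbb R$ is ∃ℝ-complete. This goes back to Mnëv and Shor; see [17].

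We use the standard translation into a minimum rank problem. Let the pattern $\mathcal E$ have a row for each rank-two flat and a column for each element, with entry $0$ for incidence and $*$ otherwise. A representation gives a matrix of rank at most three in $\mathcal P(\mathcal E)$, by evaluating on each element a linear functional defining each flat. Conversely, factor such a matrix as $XY$, where $Y$ has three rows. Each basis, together with the three flats spanned by its pairs, gives a nonsingular diagonal submatrix, so its columns in $Y$ are independent. Each dependent triple is annihilated by a nonzero row of $X$. Thus $Y$ represents the matroid.

It is therefore ∀ℝ-hard to decide whether every matrix in $\mathcal P(\mathcal E)$ has rank greater than three. By adding zero rows or columns, assume that $\mathcal E$ is $m\times m$ with $m\ge2$. Put $k=m^2$.

*Construction.* Take three uncoupled subsystems of dimensions $4k+1$, $k$ and $k+1$. Each has entries $*$ on its superdiagonal. Each has one output, which measures its first state through an entry $*$. Fault $f_1$ enters the first state of all three subsystems, and $f_2$ enters the last state of the second, again through entries $*$. The only other free entries lie in the state matrix of the first subsystem:

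- For $t=1,2,3$, row $tk+1$ has $?$ in columns $2,\dots,m+1$.
- For $i=1,\dots,m$, row $4k+1-(i-1)m$ has $?$ in columns $tk+2$ for $t=1,2,3$, and $\mathcal E_{ij}$ in column $j+1$ for $j=1,\dots,m$.

These entries lie below the diagonal. Every subsystem is thus in observable Hessenberg form, and the structured system is admissible. The pattern $\mathcal R$ of [15] has columns $[\,*\ *\ *\,]^\top$ and $[\,0\ *\ 0\,]^\top$, so it has full column rank.

*Fixed poles.* A diagonal change of state coordinates preserves the pattern and the zeros. We may therefore assume that all superdiagonal entries equal $1$ and that $f_1$ enters each subsystem with coefficient $-1$.

In a subsystem of dimension $\ell$, the output row and the first $\ell-1$ state rows form a unimodular block on the state columns. Eliminate this block. For a fault column $b$, the entry remaining in the last state row is $\xi_{\ell+1}$, where
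$$\xi_1=0,\qquad \xi_{j+1}=s\xi_j-\sum_{h\le j}A_{jh}\xi_h-b_j.\tag{6}$$
It follows that $z=\Delta(N)$ and $z_i=\Delta(N_i)$, with
$$N=\begin{bmatrix}g(s)&0\\ s^{k-1}&c\\ s^k&0\end{bmatrix},\qquad c\ne0,$$
where $g$ comes from the first subsystem. Hence
$$z=\gcd(g,s^k),\qquad z_1=\gcd(g,s^{k-1}),\qquad z_2=1.$$
Thus $\varphi=s$ if $s^k$ divides $g$, and $\varphi=1$ otherwise. In particular, the structured system is separated, by part 2 of Theorem 8.

Denote the additional entries of the first subsystem, in the order listed, by $-Y_{tj}$, $-X_{it}$ and $-E_{ij}$. Here $Y\in\mathbb R^{3\times m}$, $X\in\mathbb R^{m\times3}$ and $E\in\mathcal P(\mathcal E)$ are arbitrary. The recurrence (6) gives $\xi_{j+1}=s^{j-1}$ for $1\le j\le m$, and then, modulo $s^k$,
$$\xi_{tk+2}\equiv\sum_{j=1}^mY_{tj}s^{j-1},\qquad g\equiv\sum_{i,j=1}^m(XY+E)_{ij}\,s^{(i-1)m+j-1}.$$
The exponents in the last sum are distinct and less than $k$. Therefore $s^k$ divides $g$ exactly when $E=-XY$.

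By Lemma 5, the stable FDI problem is solvable if and only if $\mathcal P(\mathcal E)$ contains no matrix of rank at most three. The construction has $6m^2+2$ states and takes polynomial time. ∎

## VIII. Conclusion

For admissible structured systems, some member has a nonzero fixed observer pole exactly when two faults remain connected after the color change rule. For square systems this yields a polynomial-time characterization of stable FDI and of noninteracting control with stability, together with a gain formula valid for every member. For state patterns without zero diagonal entries, it identifies exactly what stability adds to FDI, for any number of outputs. Both characterizations persist for symmetric networks with arbitrary diagonal. Unless P = NP, no polynomial-time criterion covers all patterns.

For $p>q$, part 1 of Theorem 9 retains solvability of the FDI problem without stability as a condition, and we have not characterized that condition here. Sign constraints, and dependencies other than symmetry, are also left for future work.

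## References

[1] R. V. Beard, *Failure Accommodation in Linear Systems through Self-Reorganization*, Ph.D. thesis, MIT, 1971.

[2] H. L. Jones, *Failure Detection in Linear Systems*, Ph.D. thesis, MIT, 1973.

[3] M.-A. Massoumnia, "A geometric approach to the synthesis of failure detection filters," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[4] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[5] J. C. Martínez García and M. Malabre, "The row by row decoupling problem with stability: a structural approach," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[6] J. Ruiz-León, J. L. Orozco and O. Begovich, "Closed-loop structure of decouplable linear multivariable systems," *Kybernetika*, vol. 41, pp. 33–45, 2005.

[7] J. Jia, H. J. van Waarde, H. L. Trentelman and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353.

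[8] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[9] B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," arXiv:2011.12158.

[10] A. Linnemann, "Decoupling of structured systems," *Systems & Control Letters*, vol. 1, 1981.

[11] J.-M. Dion and C. Commault, "Feedback decoupling of structured systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[12] C. Commault, J.-M. Dion, O. Sename and R. Motyeian, "Observer-based fault detection and isolation for structured systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[13] C. Commault, J.-M. Dion and J. W. van der Woude, "Characterization of generic properties of linear structured systems for efficient computations," *Kybernetika*, vol. 38, no. 5, 2002.

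[14] P. Rapisarda, A. R. F. Everts and M. K. Camlibel, "Fault detection and isolation for systems defined over graphs," in *Proc. IEEE Conference on Decision and Control*, 2015.

[15] J. Jia, H. L. Trentelman and M. K. Camlibel, "Fault detection and isolation for linear structured systems," arXiv:2003.01502, 2020.

[16] J. R. Gilbert and E. G. Ng, "Predicting structure in nonsymmetric sparse matrix factorizations," in *Graph Theory and Sparse Matrix Computation*, Springer, 1993.

[17] E. J. Kim, A. de Mesmay and T. Miltzow, "Representing matroids over the reals is ∃ℝ-complete," *Discrete Mathematics and Theoretical Computer Science*, vol. 26, no. 2, 2024.
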